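# A k-hop Collaborate Game Model: A Direct Proof of the Greedy Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the k-hop Collaborate Game of Guo and Wu, a company invites users of a social network one at a time, and each user who accepts recruits participants up to $k$ hops away. Their main theorem says that the adaptive greedy policy earns at least a $(1-1/e)$ fraction of the optimal adaptive revenue when $k\le 1$ or when all edge probabilities equal $1$. The known proof establishes adaptive submodularity by a coupling and a case analysis, and then applies the theorem of Golovin and Krause. We give a self-contained proof with one short lemma that treats both cases together. The extra revenue that the optimal policy earns from a user is charged to the first invitation that produces it. That invitation is always sent before the random variables that decide its payoff have been seen.

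## I. Introduction

Viral marketing uses a few well-chosen customers to reach many others through a social network. It was studied by Domingos and Richardson [1], and Kempe et al. [2] turned it into the problem of influence maximization. Guo and Wu [3] introduced a variant for group activities, the k-hop Collaborate Game. An invited user may refuse, influence travels at most $k$ hops, and the value of a participant depends on the distance to the nearest initiator. The company sees the result of each invitation before sending the next.

The main theorem of [3] (Theorem 2 there and here) is a $(1-1/e)$ guarantee for the greedy policy in two special cases. Its proof has three parts. The first shows adaptive monotonicity. The second shows adaptive submodularity, by coupling the realizations behind two nested observations and going through the cases. The third is the general theorem of Golovin and Krause [4]. That theorem is proved by appending the optimal policy to a truncated greedy policy and summing marginal gains over the resulting decision tree.

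This paper contributes the following.

1. We prove the theorem in full from one pointwise inequality and the product rule for independent random variables. The proof never compares marginal gains at two different observations, does not concatenate policies, and invokes no outside result.
2. We recover the other structural results of [3] in a few lines each. We also show by an example that greedy has no constant ratio when $k=2$. The main proof uses none of this.

**Organization:** Sec. II discusses earlier work. Sec. III sets up the model, and Sec. IV gives the policy and its marginal gain. Sec. V contains the proof, and Sec. VI concludes.

## II. Related Work

Cornuéjols et al. [5] proved the ratio $1-1/e$ for greedy facility location, and Nemhauser et al. [6] proved it for all monotone submodular functions. We borrow two classical steps from this work: bounding each client's improvement over its current value, and the final recurrence.

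Asadpour et al. [7], [8] obtained the same ratio against the optimal adaptive policy when the items have independent outcomes. Their argument is the closest to ours, and we follow its outline: condition on the greedy history and compare each optimal pick with the next greedy pick. The principle that the decision to try an item is independent of its outcome is standard; see Dean et al. [9]. The independent-item model includes the cases $k=0$ and $p\equiv1$. It does not directly include $k=1$, where the outcomes of two friends share an edge. What we add is an indicator for each *pair* of users, which restores independence.

Golovin and Krause [4] handled dependent outcomes through adaptive submodularity. Guo and Wu used that theory in [3] and again in [10], where they also treated community budgets and gave a data-dependent ratio for general instances. We know of no other earlier proof of the full theorem.

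## III. Problem and Preliminaries

This section restates the model of [3].

### A. Collaborate Game

The network is an undirected graph $G=(V,E)$ with $n$ users and $m$ edges. Each user $u$ has a coin $X_u\in\{0,1\}$ with mean $\theta_u$, and each edge $e$ has a coin $Y_e\in\{0,1\}$ with mean $p_e$. The means are arbitrary and the coins are independent. Together the coins form the *realization* $\Phi$. An edge is *live* if $Y_e=1$.

An invited user $u$ accepts, and becomes an *initiator*, if $X_u=1$. Revenues $R_0\ge R_1\ge\dots\ge R_k\ge0$ are given, and we put $R_i=0$ for $k<i\le\infty$. A user *pays* $R_i$ if the nearest initiator is at distance $i$ along live edges. The total payment when the set $S$ is invited is a random variable, denoted by $f(S)$.

### B. Problem Definition

Inviting $u$ reveals $X_u$. If $u$ accepts, the company then sees the coins of all edges incident to users at live distance less than $k$ from $u$. A *policy* $\pi$ invites at most $b$ users, where $1\le b\le n$, and chooses each one from what it has seen so far. Its expected revenue is $f_{avg}(\pi)$.

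The problem of adaptive revenue maximization under this game (A-RMKCG) asks for a policy $\pi^*$ that maximizes $f_{avg}$. We take policies to be deterministic. Random choices, including random tie-breaking, are covered by fixing the random bits and averaging.

Let $\psi$ be the coin values that a policy has seen after $i$ invitations, and let $dx(\psi)$ be the set of invited users. Then $\psi$ determines the current payment $r_v$ of every user $v$. Every realization that agrees with $\psi$ produces the same first $i$ invitations and the same observations. Conditioning on this history therefore only fixes some coins, so **the coins remain independent given $\psi$**, the observed ones being constants. We write $\mathbb E_\psi$ and $\Pr_\psi$ for this conditioning.

## IV. Algorithm

This section describes the greedy policy and writes down its marginal gain.

### A. Adaptive-Invitation Algorithm

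**Definition 1** (Marginal Revenue [3], [4]). For $S=dx(\psi)$ and $u\notin S$, let
$$\Delta(u|\psi)=\mathbb E_\psi\big[f(S\cup\{u\})-f(S)\big].$$

The Adaptive-Invitation policy $\pi_a$ runs for $b$ rounds. In each round it invites a new user that maximizes $\Delta(u|\psi)$, with any rule for ties, and updates $\psi$. As in the analysis of [3], the guarantee refers to exact values of $\Delta$.

### B. Gain Computation

Assume that $k\le1$, or that $p_e=1$ for every edge. Let $d(u,v)$ be the distance in $G$. When $\{u,v\}$ is not an edge, including when $u=v$, put $Y_{uv}=p_{uv}=1$. Define
$$W_{uv}=X_uY_{uv}.$$
The assumption is used only through two facts.

- **(A)** When $S$ is invited, user $v$ pays $\max_{u\in S}R_{d(u,v)}W_{uv}$, or $0$ if $S$ is empty.
- **(B)** Unless $Y_{uv}$ is the constant $1$, a policy sees it only after $u$ or $v$ has accepted an invitation.

If $k\le1$, both facts hold because an initiator uses and reveals only its own edges. If $p\equiv1$, both hold because every $Y_{uv}$ is the constant $1$.

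Given $\psi$, define the constants $c_{uv}=\max\{R_{d(u,v)}-r_v,\,0\}$. By (A), inviting $u$ raises the payment of $v$ by $c_{uv}W_{uv}$. Hence
$$\Delta(u|\psi)=\sum_{v\in V}c_{uv}\,\mathbb E_\psi[W_{uv}]\ \ge\ 0. \tag{1}$$

## V. Theoretical Analysis

We first record the hardness of the problem, which is not used later, and then prove the guarantee.

### A. Hardness

**Theorem 1** ([3]). *A-RMKCG is NP-hard.*

*Proof.* Take $k=1$, $R_0=R_1=1$, and all probabilities equal to $1$. The optimal revenue is $n$ exactly when $G$ has a dominating set of size at most $b$. Deciding this is NP-complete [11]. ∎

### B. Approximation Performance

**Lemma 1.** *Assume that $k\le1$ or $p\equiv1$. Let $\psi$ be the observation of $\pi_a$ after $i<b$ rounds, and let $S=dx(\psi)$. Let $T$ be the set that $\pi^*$ invites when it is run on its own under the same realization. Then*
$$\mathbb E_\psi\big[f(T)-f(S)\big]\ \le\ b\,\max_{u\notin S}\Delta(u|\psi).$$

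*Proof.* Let $I_{uv}=1$ if $\pi^*$ invites $u$ and $v$ has not accepted an earlier invitation of $\pi^*$. Otherwise let $I_{uv}=0$.

*Charging.* In every realization that agrees with $\psi$,
$$f(T)-f(S)\ \le\ \sum_{u\notin S}\sum_{v\in V}c_{uv}\,I_{uv}W_{uv}. \tag{2}$$
Indeed, suppose that $v$ pays more than $r_v$ under $T$. Let $u$ be the first user invited by $\pi^*$ that attains the maximum in (A) for $T$. Then $W_{uv}=1$, and the excess over $r_v$ is $c_{uv}$. We have $u\notin S$, since otherwise $r_v\ge R_{d(u,v)}$. We also have $I_{uv}=1$, since if $v$ had accepted earlier, $v$ itself would have attained the largest possible value $R_0$ before $u$. So the excess of $v$ appears on the right of (2), where all terms are nonnegative.

*Independence.* To evaluate $I_{uv}$, run $\pi^*$ until it selects $u$, or $v$ accepts, or it stops, whichever comes first. Up to that moment it has not seen $X_u$. By (B), it has not seen $Y_{uv}$ either, unless $Y_{uv}$ is constant. Thus $I_{uv}$ is a function of the other coins, and it is independent of $W_{uv}$ given $\psi$.

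Now take expectations in (2), and use $\mathbb E_\psi[I_{uv}]\le\Pr_\psi[u\in T]$ together with (1):
$$
\mathbb E_\psi\big[f(T)-f(S)\big]
\le\sum_{u\notin S}\sum_{v\in V}c_{uv}\,\mathbb E_\psi[I_{uv}]\,\mathbb E_\psi[W_{uv}]
\le\sum_{u\notin S}\Pr\nolimits_\psi[u\in T]\,\Delta(u|\psi).
$$
The probabilities in the last sum add up to at most $b$, because $|T|\le b$. ∎

**Theorem 2** ([3]). *If $k\le1$, or if $p_e=1$ for all $e\in E$, then*
$$f_{avg}(\pi_a)\ \ge\ \big(1-(1-1/b)^b\big)\,f_{avg}(\pi^*)\ \ge\ (1-1/e)\,f_{avg}(\pi^*).$$

*Proof.* Let $F^*=f_{avg}(\pi^*)$, and let $F_i$ be the expected revenue of $\pi_a$ after $i$ rounds. The maximum in Lemma 1 is the conditional expected gain of $\pi_a$ in round $i+1$. Averaging over $\psi$ gives $F^*-F_i\le b\,(F_{i+1}-F_i)$, that is,
$$F^*-F_{i+1}\le(1-1/b)\,(F^*-F_i).$$
Since $F_0=0$, we obtain $F^*-F_b\le(1-1/b)^bF^*\le F^*/e$. ∎

This completes the proof of the main theorem. The rest of the section comments on it.

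**Remark 1.** One indicator per user would not give independence. Take $k=1$, a single edge $\{u,v\}$ with probability $1/2$, and $\theta_u=\theta_v=1$. A policy may invite $v$ and then invite $u$ exactly when the edge is live. The indicator that $u$ is invited then equals $W_{uv}$. But the policy can learn $Y_{uv}$ in advance only once $v$ already pays $R_0$, and $I_{uv}$ discards exactly this situation.

**Remark 2.** Suppose that the gains are only estimated, and each chosen user has true gain at least $\alpha$ times the maximum, where $0<\alpha\le 1$. Then $b/\alpha$ replaces $b$ in the recurrence, and the ratio is $1-e^{-\alpha}$, as in [4].

**Remark 3.** Equation (1) has a closed form. Let $u\notin dx(\psi)$. If a nonconstant $Y_{uv}$ has been seen, then $v$ is an initiator by (B), so $c_{uv}=0$. Therefore
$$\Delta(u|\psi)=\theta_u\sum_{v\in V}p_{uv}\max\{R_{d(u,v)}-r_v,\,0\}.$$
One breadth-first search evaluates this exactly in $O(n+m)$ time. The expression is nonnegative, and it cannot increase as further invitations raise the payments $r_v$. So adaptive monotonicity and adaptive submodularity in the two special cases follow as by-products.

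Finally, the hypothesis of Theorem 2 cannot be dropped. The next example uses a choice that is valuable for the information it reveals, an idea also used in the hardness construction of [4].

**Example 1.** Let $k=b=2$, $R_0=R_1=R_2=1$ and $N\ge3$. Join a user $s$ to users $w_1,\dots,w_N$. Join each $w_j$, by an edge of probability $1/N$, to the center of its own star on $N^2$ new users. All other edges have probability $1$. The users $s,w_1,\dots,w_N$ always accept, and the others never do.

At the start, $s$ has gain $N+2$ and each $w_j$ has gain $2N+1$, so greedy invites some $w_j$. This reveals no uncertain edge except its own. Now $s$ has gain $(N-1)/N$ and every other $w_l$ has gain $N$. Hence $f_{avg}(\pi_a)=3N+1$.

Inviting $s$ first reveals all $N$ uncertain edges. With probability at least $1-1/e$ one of them is live, and inviting its endpoint $w_j$ collects the whole star. Hence $f_{avg}(\pi^*)\ge(1-1/e)N^2$, and the greedy ratio tends to $0$ as $N$ grows. The gain of this $w_j$ has risen from $2N+1$ to $N^2-1$, so the example also confirms that the general problem is not adaptive submodular.

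## VI. Conclusion

We have proved the $(1-1/e)$ guarantee of Guo and Wu directly from the model, in both of their cases, for all acceptance probabilities and revenue vectors, and against the optimal adaptive policy. Charging revenue to pairs of users separates each decision from the coins that determine its payoff, and the classical greedy recurrence finishes the proof. By Example 1, a constant ratio for greedy with $k=2$ and uncertain edges requires further assumptions on the instance.
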